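\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Finite Length and Sharp Local Rates of ADMM\\ for Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the standard ADMM for minimizing $f(x)+g(Ax)$ over a closed convex set $\cC$, near a stationary point at which strong variational sufficiency holds. Xie, Yang and Li proved local convergence for smooth $f$ and polyhedral $g$, and obtained a rate when $\cC$ is polyhedral too. We allow any lower semicontinuous $f$ and any closed convex $g$ and $\cC$, and prove that the primal-dual trajectory has finite length. No Kurdyka--{\L}ojasiewicz inequality, definability or error bound is assumed. The KKT residuals are nonincreasing and summable, so the last iterate has residual $o(1/k)$. Conversely, every nonincreasing summable sequence is the residual sequence of such a problem. We also prove a dimension-free $O(1/k)$ bound with asymptotically optimal constant. Under a H\"older error bound we double the usual rate exponent, and under a linear error bound with modulus $\tau$ we reduce the iteration count from order $\tau^2$ to the optimal order $\tau$. The main step shows that the trajectory becomes self-contracted in a non-Euclidean norm after one coordinate is appended. An example shows that finite length is lost if strong convexity is weakened to convexity with quadratic growth.
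\end{abstract}

\section{Introduction}

Many models in imaging and learning combine a nonconvex loss with a convex regularizer and a convex constraint, and they are often solved by the alternating direction method of multipliers (ADMM). We consider
\begin{equation}\label{prob}
\min_{x\in\cC}\ F(x):=f(x)+g(Ax),
\end{equation}
where $A:\R^n\to\R^m$ is linear, $\cC\subseteq\R^n$ is closed and convex, $f:\R^n\to\R\cup\{\infty\}$ is lower semicontinuous, and $g:\R^m\to\R\cup\{\infty\}$ is proper, closed and convex. The data are often not polyhedral, as in the following two models.

\medskip\noindent\textbf{Dictionary learning.} One minimizes $\frac12\|X-DW\|_F^2+\mu\|W\|_1$ over pairs $(D,W)$ in which every column of $D$ lies in the Euclidean unit ball \cite{Mairal}.

\medskip\noindent\textbf{Nonconvex semidefinite programming.} Here $\cC$ is the positive semidefinite cone, and $g$ is the indicator function of a polyhedron that encodes linear constraints.

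\medskip
Put $\phi:=f+\delta_{\cC}$. The splitting $Ax=y$ leads to the augmented Lagrangian
\[
L_\beta(x,y,\lambda):=\phi(x)+g(y)+\ip{\lambda}{Ax-y}+\frac\beta2\|Ax-y\|^2
\]
and to the ADMM scheme
\begin{subequations}\label{admm}
\begin{align}
x^{k+1}&\in\argmin_x L_\beta(x,y^k,\lambda^k),\label{admm-x}\\
y^{k+1}&=\argmin_y L_\beta(x^{k+1},y,\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\beta(Ax^{k+1}-y^{k+1}).
\end{align}
\end{subequations}
We measure progress by the residual $r_k:=\|Ax^k-y^{k-1}\|$, which controls the violation of the KKT conditions at the $k$th iterate; see \eqref{kkt-res}.

For convex problems, $r_k=O(k^{-1/2})$ \cite{HeYuan}, and the exponent cannot be improved in general \cite{ChenSun}. With one strongly convex block, the order $1/k$ is proved in \cite{DavisYin,Zamani} under an upper bound on $\beta$, whereas nonconvex problems call for a large $\beta$. Under a H\"older error bound with exponent $\gamma<1$, the theory of averaged mappings gives the rate $O(k^{-\gamma/(2(1-\gamma))})$ for the iterates \cite{BLT}. For nonconvex problems, the classical analyses \cite{LiPong,WYZ} need a smooth block and obtain finite length from the Kurdyka--{\L}ojasiewicz (KL) property. Lin, Yang, Chen and Ma \cite{LYCM} recently treated two nonsmooth blocks, with $g$ finite and Lipschitz, under an error bound that they call graph subtransversality. They prove a global best-iterate rate $O(k^{-1/2})$, and finite length if the KL property holds in addition. Their hypotheses neither contain ours nor are contained in them.

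The closest work is that of Xie, Yang and Li \cite{XYL}, who brought Rockafellar's strong variational sufficiency \cite{Rock23a,Rock23b} to the analysis of \eqref{admm}. For $f$ of class $C^2$ and polyhedral $g$, they show that a second-order condition makes the reduced augmented Lagrangian locally strongly convex at some penalty level $\beta_0$. They then prove local convergence for $\beta>2\beta_0$, provided that the $x^k$ stay near the solution \cite[Proposition~9]{XYL}, and linear convergence if $\cC$ is polyhedral \cite[Proposition~12]{XYL}. For general $\cC$ their proof gives $\sum_k r_k^2<\infty$, and hence the best-iterate rate $o(k^{-1/2})$. They name nonpolyhedral regularizers, explicit contraction factors and sharper rates as open directions.

We address these three questions under strong variational sufficiency, with the same threshold $\beta>2\beta_0$. First, we prove that
\[
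r_1\ge r_2\ge\cdots\qquad\text{and}\qquad \sum_{k\ge1}r_k<\infty,
\]
with no smoothness or polyhedrality assumption (Theorem~\ref{thm:main}). Thus the trajectory has finite length and $r_k=o(1/k)$. As far as we know, finite length is new even for strongly convex $f$. Second, we prove $r_k\le(1+o(1))d_0/k$, where $d_0$ is the initial distance to the solution set (Proposition~\ref{prop:rate}). Under an error bound we obtain the rate $O(k^{-\gamma/(1-\gamma)})$, or an explicit contraction factor of optimal order (Proposition~\ref{prop:eb}). Finally, we show that these results are sharp. Every nonincreasing summable sequence occurs as $(r_k)$, already within the class of \cite{XYL} (Example~\ref{ex:all}). If strong convexity is weakened to convexity with quadratic growth, the order $1/k$ survives (Proposition~\ref{prop:qg}) but finite length does not (Example~\ref{ex:inf}).

Our approach is modeled on the proximal point method for a convex function. Its residual is $O(1/k)$ \cite{BrezisLions}, and its orbits have finite length because they are self-contracted \cite{DDDL}; see \cite{BohmDan} for other convex algorithms with this property. The orbits of ADMM can spiral. We show that their total defect of self-contractedness is finite, absorb it into an extra coordinate, and apply a theorem of Stepanov and Teplitskaya \cite{ST}.

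Section~\ref{sec:pre} collects the tools we need. Section~\ref{sec:svs} states the sufficiency condition and derives a two-point inequality from it. Section~\ref{sec:local} contains the convergence analysis. Section~\ref{sec:ex} gives the examples and verifies the error bounds for two classes of problems.

\section{Notation and Preliminaries}\label{sec:pre}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball, $\delta_\Omega$ for the indicator function of $\Omega$, and $t_+:=\max\{t,0\}$. For a convex set $\Omega$, $N_\Omega$ is its normal cone and $V_\Omega$ is the subspace parallel to its affine hull. The symbol $\partial$ denotes the Fr\'echet subdifferential. Its values are closed and convex, it obeys Fermat's rule and the sum rule with a differentiable summand, and for convex functions it is the usual subdifferential.

\medskip\noindent\textbf{Preliminaries.} Fix $\bar x\in\cC$ with $F(\bar x)<\infty$. Its set of multipliers is the closed convex set
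\[
\Lambda^*:=\{\lambda\in\partial g(A\bar x)\mid -A^\top\lambda\in\partial\phi(\bar x)\}.
\]
For differentiable $f$, the second condition reads $0\in\nabla f(\bar x)+A^\top\lambda+N_\cC(\bar x)$.

The Moreau envelope $M_g^{1/\beta}(v):=\min_y\{g(y)+\frac\beta2\|y-v\|^2\}$ is convex and continuously differentiable. The function $\frac\beta2\|\cdot\|^2-M_g^{1/\beta}$ is also convex, being a supremum of affine functions. Moreover,
\begin{equation}\label{moreau}
\lambda\in\partial g(y)\iff y=\prox_{g/\beta}(y+\lambda/\beta)\iff \lambda=\nabla M_g^{1/\beta}(y+\lambda/\beta).
\end{equation}

If $\lambda^0\in\partial g(y^0)$, the optimality conditions of \eqref{admm} and the monotonicity of $\partial g$ give, for $k\ge1$,
\begin{equation}\label{kkt-res}
\begin{gathered}
\lambda^k\in\partial g(y^k),\qquad -A^\top\lambda^k-\beta A^\top(y^k-y^{k-1})\in\partial\phi(x^k),\\
\tfrac12r_k^2\le\|Ax^k-y^k\|^2+\|y^k-y^{k-1}\|^2\le r_k^2 .
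\end{gathered}
\end{equation}
These relations only require $x^k$ to be a local minimizer in \eqref{admm-x}.

We use the following result on self-contracted polygonal lines. It matters for us that the norm is arbitrary.

\begin{proposition}[{\cite[Theorem~3.1]{ST}}]\label{prop:ST}
For every norm $\|\cdot\|_\diamond$ on $\R^p$ there is a constant $C$ with the following property. If $\zeta^0,\dots,\zeta^K\in\R^p$ satisfy
\[
\|\zeta^j-\zeta^i\|_\diamond\le\|\zeta^j-\zeta^{i-1}\|_\diamond\qquad(1\le i\le j\le K),
\]
then $\sum_{k=1}^K\|\zeta^k-\zeta^{k-1}\|\le C\|\zeta^K-\zeta^0\|$.
\end{proposition}

\section{Strong Variational Sufficiency for Problem (\ref{prob})}\label{sec:svs}

As in \cite{Rock23a,XYL}, the condition is stated for the reduced augmented Lagrangian
\[
l_\beta(x,\lambda):=\min_yL_\beta(x,y,\lambda)=\phi(x)+M_g^{1/\beta}(Ax+\lambda/\beta)-\frac1{2\beta}\|\lambda\|^2 .
\]
We need it at one penalty level only.

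\begin{assumption}\label{ass}
There are $\bar\lambda\in\Lambda^*$ and $\beta_0,\sigma,\varepsilon>0$ such that $l_{\beta_0}(\cdot,\lambda)$ is $\sigma$-strongly convex on $\cX:=\mathbb B(\bar x,\varepsilon)$ for every $\lambda\in\mathbb B(\bar\lambda,\varepsilon)$.
\end{assumption}

Since $\frac{\beta_0}2\|\cdot\|^2-M_g^{1/\beta_0}$ is convex, Assumption~\ref{ass} implies that
\begin{equation}\label{phi-convex}
\phi+\frac{\beta_0}2\|A\,\cdot\|^2\ \text{ is $\sigma$-strongly convex on }\cX .
\end{equation}
The next result, due to Xie, Yang and Li, shows that their hypothesis implies ours. We include a short proof.

\begin{proposition}[{\cite[Proposition~7]{XYL}}]\label{prop:xyl}
Let $g$ be polyhedral, let $f$ be $C^2$ near $\bar x$, and let $\bar\lambda\in\Lambda^*$. Put $\mathcal S:=V_{\partial g^*(\bar\lambda)}$. If $\nabla^2f(\bar x)$ is positive definite on $V_\cC\cap A^{-1}\mathcal S$, then Assumption~\ref{ass} holds.
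\end{proposition}

\begin{proof}
Let $P$ be the projection onto $\mathcal S^\perp$. By Finsler's lemma, $\nabla^2f(\bar x)+\beta_0A^\top PA$ is positive definite on $V_\cC$ for some $\beta_0>0$. Hence $\phi+\frac{\beta_0}2\|PA\,\cdot\|^2$ is $\sigma$-strongly convex near $\bar x$ for some $\sigma>0$.

Write a point $v$ near $A\bar x+\bar\lambda/\beta_0$ as $v=y+\lambda/\beta_0$ with $\lambda=\nabla M_g^{1/\beta_0}(v)$. Then $\lambda$ is near $\bar\lambda$, so $y\in\partial g^*(\lambda)\subseteq\partial g^*(\bar\lambda)$ by polyhedrality. For two such points, $P(y'-y)=0$ and
\[
\ip{\lambda'-\lambda}{v'-v}\ge\|\lambda'-\lambda\|^2/\beta_0\ge\beta_0\|P(v'-v)\|^2 .
\]
Thus $M_g^{1/\beta_0}-\frac{\beta_0}2\|P\,\cdot\|^2$ is convex near $A\bar x+\bar\lambda/\beta_0$. Composing it with $x\mapsto Ax+\lambda/\beta_0$ and adding $\phi+\frac{\beta_0}2\|PA\,\cdot\|^2$ gives $l_{\beta_0}(\cdot,\lambda)$ up to an affine function.
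\end{proof}

We will use Assumption~\ref{ass} through the following inequality between function values.

\begin{lemma}\label{lem:two}
Let Assumption~\ref{ass} hold. Suppose that $x\in\cX$, $\lambda\in\partial g(y)$ and $\xi-A^\top\lambda\in\partial\phi(x)$, and that $w:=Ax-y$ satisfies $\|\lambda-\beta_0w-\bar\lambda\|\le\varepsilon$. Then for all $x'\in\cX$ and $y'\in\R^m$, with $w':=Ax'-y'$,
\begin{equation}\label{two}
\phi(x')+g(y')+\ip{\lambda}{w'-w}+\frac{\beta_0}2\|w'-w\|^2\ge\phi(x)+g(y)+\ip{\xi}{x'-x}+\frac\sigma2\|x'-x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu:=\lambda-\beta_0w$, so that $Ax+\mu/\beta_0=y+\lambda/\beta_0$. By \eqref{moreau}, $l_{\beta_0}(x,\mu)=L_{\beta_0}(x,y,\mu)$ and $\xi\in\partial_xl_{\beta_0}(x,\mu)$. Strong convexity gives
\[
L_{\beta_0}(x',y',\mu)\ge l_{\beta_0}(x',\mu)\ge L_{\beta_0}(x,y,\mu)+\ip{\xi}{x'-x}+\frac\sigma2\|x'-x\|^2 .
\]
This is \eqref{two}, because $\ip{\mu}{w'-w}+\frac{\beta_0}2(\|w'\|^2-\|w\|^2)=\ip{\lambda}{w'-w}+\frac{\beta_0}2\|w'-w\|^2$.
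\end{proof}

\section{Local Convergence Analysis}\label{sec:local}

We first write ADMM as a fixed-point iteration on a ball. We then compare each step with all later iterates, and deduce finite length and the rates from this comparison. Throughout, $\beta>2\beta_0$ and
\[
\theta:=\frac{\beta_0}\beta<\frac12,\qquad
\kappa:=\max\Big\{\frac{\beta\|A\|^2}\sigma,\ \frac{\beta}{\beta-2\beta_0}\Big\}>1,\qquad
\rho:=\varepsilon\min\Big\{\frac13,\sqrt{\sigma\beta_0}\Big\}.
\]

By a \emph{local ADMM sequence} we mean a sequence generated by \eqref{admm}, with the minimum in \eqref{admm-x} taken over $\cX$, from a starting point satisfying
\begin{equation}\label{init}
\lambda^0\in\partial g(y^0),\qquad \|\beta(y^0-A\bar x)+\lambda^0-\bar\lambda\|\le\rho .
\end{equation}
By \eqref{phi-convex}, every such starting point generates exactly one local ADMM sequence. Lemma~\ref{lem:T} shows that the restriction to $\cX$ is never active, so each $x^{k+1}$ is a local minimizer in \eqref{admm-x}. Any run of the unrestricted scheme that satisfies \eqref{init} and the trajectory condition $x^k\in\cX$ of \cite{XYL} is a local ADMM sequence. Neither $\cX$ nor $\rho$ depends on $\beta$.

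We use the Douglas--Rachford form of ADMM \cite{EB}. For $z\in\R^m$ define
\begin{gather*}
y(z):=\prox_{g/\beta}(z),\qquad \lambda(z):=\beta(z-y(z)),\qquad x(z):=\argmin_{x\in\cX}L_\beta(x,y(z),\lambda(z)),\\
w(z):=Ax(z)-y(z),\qquad Tz:=z+w(z)=Ax(z)+\lambda(z)/\beta,\\
H(z):=\frac1\beta\big[\phi(x(z))+g(y(z))+\ip{\lambda(z)}{w(z)}\big].
\end{gather*}
With $z^k:=y^k+\lambda^k/\beta$ we have $y^k=y(z^k)$, $\lambda^k=\lambda(z^k)$, $x^{k+1}=x(z^k)$ and $z^{k+1}=Tz^k$. We also put
\begin{gather*}
\bar z:=A\bar x+\bar\lambda/\beta,\qquad \cB:=\mathbb B(\bar z,\rho/\beta),\qquad \cZ^*:=A\bar x+\Lambda^*/\beta,\\
w^k:=w(z^{k-1})=z^k-z^{k-1},\qquad H_k:=H(z^{k-1}),\qquad d_k:=\dist(z^k,\cZ^*).
\end{gather*}
Then $r_k=\|w^k\|$, and \eqref{init} says that $z^0\in\cB$. The projection onto $\cZ^*$ maps $\cB$ into itself, since it is nonexpansive and fixes $\bar z$.

\begin{lemma}\label{lem:T}
Let Assumption~\ref{ass} hold. For $z,z'\in\cB$, write $x=x(z)$, $w=w(z)$, $x'=x(z')$ and $w'=w(z')$. Then $x\in\operatorname{int}\cX$, and
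\begin{align}
H(z')-H(z)&\ge\ip{Tz'-Tz}{w'}-\ip{A(x'-x)}{w'+w}+\frac\sigma{2\beta}\|x'-x\|^2-\frac\theta2\|w'-w\|^2,\label{value}\\
\|z'-z\|^2&\ge\|Tz'-Tz\|^2+(1-2\theta)\|w'-w\|^2+\frac{2\sigma}\beta\|x'-x\|^2.\label{avg}
\end{align}
Moreover, $T$ maps $\cB$ into itself, its set of fixed points in $\cB$ is $\cZ^*\cap\cB$, and
\begin{equation}\label{primal}
\sigma\|x-\bar x\|^2\le\beta\|w\|\dist(z,\cZ^*).
\end{equation}
\end{lemma}

\begin{proof}
Write $y=y(z)$ and $\lambda=\lambda(z)$, and put $e:=x-\bar x$, $\eta:=y-A\bar x$ and $\nu:=\lambda-\bar\lambda$. Since $\ip\eta\nu\ge0$ and $\|\nu+\beta\eta\|\le\rho$, we have $\|\nu+t\eta\|\le\rho$ whenever $|t|\le\beta$. Lemma~\ref{lem:two} at $(\bar x,A\bar x,\bar\lambda)$ with $\xi=0$, tested at $(x,A\bar x)$, gives
\[
\phi(x)+\ip{\bar\lambda}{Ae}+\frac{\beta_0}2\|Ae\|^2\ge\phi(\bar x)+\frac\sigma2\|e\|^2 .
\]
Combining this with $L_\beta(x,y,\lambda)\le L_\beta(\bar x,y,\lambda)$, we obtain
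\begin{equation}\label{loc}
\frac\sigma2\|e\|^2+\frac{\beta-\beta_0}2\|Ae\|^2\le\ip{\beta\eta-\nu}{Ae}\le\rho\|Ae\| .
\end{equation}
Hence $\sigma\|e\|^2\le\rho^2/(\beta-\beta_0)<\sigma\varepsilon^2$ and $\beta_0\|Ae\|\le2\rho$. The first bound shows that $x\in\operatorname{int}\cX$, so Fermat's rule gives
\begin{equation}\label{fermat}
-A^\top(\lambda+\beta w)\in\partial\phi(x).
\end{equation}
The second bound gives $\|\lambda-\beta_0w-\bar\lambda\|=\|\nu+\beta_0\eta-\beta_0Ae\|\le3\rho\le\varepsilon$.

Lemma~\ref{lem:two} therefore applies at $(x,y,\lambda)$ with $\xi=-\beta A^\top w$. Test it at $(x',y(z'))$, divide by $\beta$, and use $(\lambda(z')-\lambda)/\beta=Tz'-Tz-A(x'-x)$. The result is \eqref{value}. Adding \eqref{value} to its version with $z$ and $z'$ exchanged yields
\[
\ip{Tz'-Tz}{w'-w}+\frac\sigma\beta\|x'-x\|^2\le\theta\|w'-w\|^2 .
\]
This is \eqref{avg}, since $z'-z=(Tz'-Tz)-(w'-w)$.

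For $z^*\in\cZ^*$ we have $y(z^*)=A\bar x$, and $\bar x$ is a stationary point of the strongly convex problem that defines $x(z^*)$. Thus $x(z^*)=\bar x$ and $Tz^*=z^*$. Now \eqref{avg} with $z'=\bar z$ shows that $T(\cB)\subseteq\cB$. It also shows that $Tz=z$ forces $x=\bar x$; then $y=A\bar x$, and $z\in\cZ^*$ by \eqref{fermat}. Finally, let $z^*$ be the projection of $z$ onto $\cZ^*$. By \eqref{avg},
\[
\frac{2\sigma}\beta\|x-\bar x\|^2\le\|z-z^*\|^2-\|z+w-z^*\|^2\le2\|w\|\,\|z-z^*\|,
\]
which proves \eqref{primal}.
\end{proof}

Inequality \eqref{avg} says that $T$ is averaged on $\cB$, in the spirit of Rockafellar's elicited monotonicity \cite{Rock19}. Along a local ADMM sequence it gives, for $k\ge1$ and $z^*\in\cZ^*\cap\cB$,
\begin{gather}
\|z^k-z^*\|^2+r_k^2/\kappa\le\|z^{k-1}-z^*\|^2,\label{fejer}\\
\|w^{k+1}-w^k\|^2+2\|A(x^{k+1}-x^k)\|^2\le\kappa(r_k^2-r_{k+1}^2).\label{res}
\end{gather}
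In particular, $(d_k)$ and $(r_k)$ are nonincreasing. Inequality \eqref{fejer} is the counterpart of the descent inequality in \cite[Proposition~8]{XYL}. To go beyond square summability we keep the function values in \eqref{value}.

\begin{proposition}\label{prop:key}
Let Assumption~\ref{ass} hold, and consider a local ADMM sequence. Let $1\le i\le j$, and let $v$ be either $z^j$ or a point of $\cZ^*\cap\cB$. Then
\begin{equation}\label{key}
\ip{v-z^i}{w^i}\ge\sum_{k=i+1}^jr_k^2-4\kappa r_i^2 .
\end{equation}
\end{proposition}

\begin{proof}
We first show that $H_k$ increases up to a telescoping term. Fix $k\ge1$, and put $p:=A(x^{k+1}-x^k)$ and $q:=w^{k+1}-w^k$. By \eqref{value} with $z'=z^k$ and $z=z^{k-1}$,
\[
H_{k+1}-H_k\ge r_{k+1}^2-\ip{p}{2w^{k+1}-q}-\tfrac14\|q\|^2 .
\]
By \eqref{fermat}, $-\beta A^\top(z^k-Ax^k+w^k)\in\partial\phi(x^k)$, and the same holds with $k+1$ in place of $k$. The monotonicity that follows from \eqref{phi-convex} gives $\ip{w^{k+1}-p+q}{p}\le\theta\|p\|^2$. Therefore
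\[
\ip{p}{2w^{k+1}-q}\le3\|p\|^2-3\ip pq\le\tfrac92\|p\|^2+\tfrac32\|q\|^2 .
\]
Together with \eqref{res}, this yields
\begin{equation}\label{ascent}
H_{k+1}-H_k\ge r_{k+1}^2-\tfrac94\kappa(r_k^2-r_{k+1}^2).
\end{equation}

Next, Young's inequality gives $\ip{A(x'-x)}{w'+w}\le\frac\sigma{2\beta}\|x'-x\|^2+\frac\kappa2\|w'+w\|^2$. Since $\theta\le\kappa$, inequality \eqref{value} implies
\begin{equation}\label{value2}
H(z')-H(z)\ge\ip{Tz'-Tz}{w'}-\kappa(\|w'\|^2+\|w\|^2)\qquad(z,z'\in\cB).
\end{equation}
We claim that
\begin{equation}\label{claim}
\ip{v-z^i}{w^i}\ge H_j-H_i-\kappa(r_i^2+r_j^2).
\end{equation}
For $v=z^j$, this is \eqref{value2} with $(z',z)=(z^{i-1},z^{j-1})$. For $v\in\cZ^*\cap\cB$, it is the sum of \eqref{value2} for the pairs $(z^{i-1},v)$ and $(v,z^{j-1})$. Summing \eqref{ascent} over $i\le k<j$ shows that the right side of \eqref{claim} is at least $\sum_{k=i+1}^jr_k^2-\frac{13}4\kappa r_i^2+\frac54\kappa r_j^2$. This proves \eqref{key}.
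\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\beta>2\beta_0$. Every local ADMM sequence has the following properties.
\begin{enumerate}
\item[(i)] The sequence $(r_k)$ is nonincreasing, and there is a constant $C_m$, depending only on $m$, such that
\[
\sum_{j>k}r_j\le C_m\kappa^3d_k\qquad(k\ge0).
\]
\item[(ii)] The trajectory has finite length,
\[
\sum_{k\ge1}\big(\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|+\|\lambda^{k+1}-\lambda^k\|\big)<\infty,
\]
and it converges to $(\bar x,A\bar x,\hat\lambda)$ for some $\hat\lambda\in\Lambda^*$.
\item[(iii)] We have $r_k=o(1/k)$, $|f(x^k)+g(y^k)-F(\bar x)|=o(1/k)$ and $\|x^k-\bar x\|^2=o(1/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Monotonicity follows from \eqref{res}. Every tail of a local ADMM sequence is again one, so it suffices to treat $k=0$. Put $N:=\lceil8\kappa\rceil\le9\kappa$ and $e_i:=2N\kappa(r_i-r_{i+N})\ge0$. We claim that
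\begin{equation}\label{almost}
\|z^j-z^i\|\le\|z^j-z^{i-1}\|+e_i\qquad(1\le i\le j).
\end{equation}
If $e_i\ge r_i$, this is the triangle inequality. Suppose that $e_i<r_i$. Since $z^j-z^{i-1}=(z^j-z^i)+w^i$, it is enough to show that $\ip{z^j-z^i}{w^i}\ge0$.

Let first $j\ge i+N$. From $e_i<r_i$ we get $r_{i+N}\ge\frac{15}{16}r_i$, so \eqref{key} gives
\[
\ip{z^j-z^i}{w^i}\ge\tfrac12Nr_i^2-4\kappa r_i^2\ge0 .
\]
Now let $j<i+N$. For $i<k\le j$, the Cauchy--Schwarz inequality and \eqref{res} give
\[
\|w^k-w^i\|^2\le N\kappa(r_i^2-r_{i+N}^2)\le r_ie_i\le\|w^i\|^2 .
\]
Hence $\ip{w^k}{w^i}\ge0$, and summing over $i<k\le j$ completes the proof of \eqref{almost}.

Put $E_k:=\sum_{i=1}^ke_i$. The sum telescopes, so $E_k\le2N^2\kappa r_1\le162\kappa^3r_1$. Consider the points $\zeta^k:=(z^k,E_k)\in\R^{m+1}$ and the norm $\|(z,t)\|_\diamond:=\|z\|+|t|$. For $1\le i\le j$, inequality \eqref{almost} gives
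\[
\|\zeta^j-\zeta^i\|_\diamond=\|z^j-z^i\|+E_j-E_i\le\|z^j-z^{i-1}\|+E_j-E_{i-1}=\|\zeta^j-\zeta^{i-1}\|_\diamond .
\]
By Proposition~\ref{prop:ST}, there is a constant $C$ depending only on $m$ such that
\[
\sum_{k=1}^Kr_k\le C\big(\|z^K-z^0\|+162\kappa^3r_1\big)\qquad\text{for all }K.
\]
By \eqref{fejer}, both $\|z^K-z^0\|$ and $r_1$ are at most $2d_0$. This proves (i).

(ii) By (i), $(z^k)$ has finite length and converges to some $\hat z\in\cB$. Since $T$ is continuous on $\cB$, the limit is a fixed point, so $\hat z\in\cZ^*$. The maps $y(\cdot)$ and $\lambda(\cdot)$ are Lipschitz, and $x(\cdot)$ is Lipschitz on $\cB$ by \eqref{avg}. This gives (ii).

(iii) A nonincreasing summable sequence is $o(1/k)$. This proves the first assertion, and the third follows from \eqref{primal}. For the second, apply Lemma~\ref{lem:two} at $(\bar x,A\bar x,\bar\lambda)$, tested at $(x^k,y^k)$. Apply it also at $(x^k,y^k,\lambda^k)$ with $\xi=-\beta A^\top(y^k-y^{k-1})$, tested at $(\bar x,A\bar x)$. The latter is allowed by \eqref{kkt-res} and by
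\[
\lambda^k-\beta_0(Ax^k-y^k)=(1-\theta)\lambda^k+\theta\lambda^{k-1}\in\mathbb B(\bar\lambda,\rho).
\]
The two inequalities give $|f(x^k)+g(y^k)-F(\bar x)|\le(\|\bar\lambda\|+\rho+\beta\varepsilon\|A\|)r_k+\frac{\beta_0}2r_k^2$.
\end{proof}

The next estimate is explicit and does not depend on the dimension. From now on, $S_i:=\sum_{k>i}r_k^2$. Summing \eqref{fejer} gives $S_0\le\kappa d_0^2$.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, for all integers $0\le s<k$,
\begin{equation}\label{rate}
r_k\le\frac{d_0}{k-s}\Big(1+8\kappa^2e^{-s/(5\kappa)}\Big)^{1/2}.
\end{equation}
In particular, $r_k\le3\kappa d_0/k$ for all $k\ge1$, and $r_k\le(1+o(1))d_0/k$, where the $o(1)$ term depends only on $k$ and $\kappa$.
\end{proposition}

\begin{proof}
Let $z^*$ be the projection of $z^0$ onto $\cZ^*$. Letting $j\to\infty$ in \eqref{key}, we obtain
\[
\|z^{i-1}-z^*\|^2-\|z^i-z^*\|^2=2\ip{z^*-z^i}{w^i}+r_i^2\ge S_{i-1}+S_i-8\kappa r_i^2 .
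\]
Summing over $i>s$ gives
\[
U_s:=\sum_{i>s}(S_{i-1}+S_i)\le d_0^2+8\kappa S_s .
\]
In particular, $U_0-d_0^2\le8\kappa^2d_0^2$. For $s\ge1$ we have $2S_s\le U_{s-1}-U_s$, and hence
\[
U_s-d_0^2\le\frac{4\kappa}{1+4\kappa}(U_{s-1}-d_0^2).
\]
Since $4\kappa/(1+4\kappa)\le e^{-1/(5\kappa)}$, it follows that $U_s\le(1+8\kappa^2e^{-s/(5\kappa)})d_0^2$. On the other hand, $U_s=\sum_{i>s}(2(i-s)-1)r_i^2\ge(k-s)^2r_k^2$. This proves \eqref{rate}. The last two assertions follow by taking $s=0$ and $s=\lfloor\sqrt k\rfloor$.
\end{proof}

We turn to rates under an error bound. Section~\ref{sec:verify} gives conditions under which it holds.

\begin{proposition}\label{prop:eb}
In the setting of Theorem~\ref{thm:main}, let $\hat z:=\lim_kz^k$. Suppose that for some $\tau>0$ and $\gamma\in(0,1]$,
\begin{equation}\label{eb}
\dist(z,\cZ^*)\le\tau\|Tz-z\|^\gamma
\end{equation}
holds at every iterate $z=z^k$.
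\begin{enumerate}
\item[(i)] If $\gamma<1$, then $r_k=O(k^{-1/(1-\gamma)})$ and $\|z^k-\hat z\|=O(k^{-\gamma/(1-\gamma)})$.
\item[(ii)] If $\gamma=1$, then $(d_k)$ converges Q-linearly, $(x^k,y^k,\lambda^k)$ converges R-linearly, and
\[
\|z^k-\hat z\|^2\le4\kappa\tau^2\Big(1-\frac1{\tau+4\kappa}\Big)^kd_0^2 .
\]
Moreover, $d_{k+K}\le d_k/2$ for all $k\ge0$, where $K:=\lceil3\tau\rceil+\lceil5\kappa\log(8\kappa^2)\rceil$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition \eqref{eb} reads $d_{k-1}\le\tau r_k^\gamma$ for $k\ge1$.

(i) Proposition~\ref{prop:rate}, applied to the tail starting at $z^k$, gives $r_{2k}\le3\kappa d_k/k\le3\kappa\tau r_k^\gamma/k$. Hence $\alpha_k:=k^{1/(1-\gamma)}r_k$ satisfies $\alpha_{2k}\le c\,\alpha_k^\gamma$ with $c:=3\kappa\tau2^{1/(1-\gamma)}$. By induction, $\alpha_{2^j}\le\max\{\alpha_1,c^{1/(1-\gamma)})\}$ for all $j$. Since $(r_k)$ is nonincreasing, $(\alpha_k)$ is bounded. The second estimate follows from $\|z^k-\hat z\|\le\sum_{j>k}r_j$.

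(ii) By \eqref{fejer}, $d_k^2\le(1-\kappa^{-1}\tau^{-2})d_{k-1}^2$, so $(d_k)$ converges Q-linearly. Now let $z^*$ be the projection of $z^{k-1}$ onto $\cZ^*$. By \eqref{key},
\[
S_{k-1}\le\ip{z^*-z^{k-1}}{w^k}+4\kappa r_k^2\le(\tau+4\kappa)r_k^2=(\tau+4\kappa)(S_{k-1}-S_k).
\]
Thus $S_k\le(1-\frac1{\tau+4\kappa})^k\kappa d_0^2$. By \eqref{fejer} and \eqref{eb}, $\|z^k-\hat z\|^2\le4d_k^2\le4\tau^2S_k$, which gives the displayed bound. R-linear convergence follows because $x(\cdot)$, $y(\cdot)$ and $\lambda(\cdot)$ are Lipschitz on $\cB$. Finally, \eqref{rate} with $s=\lceil5\kappa\log(8\kappa^2)\rceil$ gives $d_{k+K}\le\tau r_{k+K+1}\le\sqrt2\,\tau d_k/(3\tau)\le d_k/2$.
\end{proof}

The first line of the proof of (ii) is the usual argument, as in \cite[Proposition~12]{XYL}. It guarantees that the distance is halved after a number of steps of order $\kappa\tau^2$. The order $\tau$ obtained here is optimal for each individual problem. Indeed, $d_k\ge d_0-kr_1$. So if $\tau$ is the smallest constant for which \eqref{eb} holds on $\cB$ with $\gamma=1$, then the largest halving time over starting points in $\cB$ lies between $\tau/2$ and $3\tau+5\kappa\log(8\kappa^2)+2$.

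We end this section by showing that the order $1/k$ needs less than Assumption~\ref{ass}.

\begin{proposition}\label{prop:qg}
In Assumption~\ref{ass}, replace strong convexity by convexity, and assume in addition that
\begin{equation}\label{qg}
l_{\beta_0}(x,\bar\lambda)\ge F(\bar x)+\frac\sigma2\|x-\bar x\|^2\qquad(x\in\cX).
\end{equation}
Let $\beta>2\beta_0$. Then every local ADMM sequence, with any choice of minimizers, has nonincreasing residuals and satisfies $r_{2k}\le7\kappa\|z^0-\bar z\|/k$ for $k\ge1$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:two} now holds with $0$ in place of $\sigma$. By \eqref{qg}, it holds unchanged at $(\bar x,A\bar x,\bar\lambda)$ with $\xi=0$. Hence \eqref{loc} is still valid, and it gives $x(\bar z)=\bar x$. The proof of Lemma~\ref{lem:T} then yields \eqref{value} and \eqref{avg} with $0$ in place of $\sigma$. When $z=\bar z$, it yields \eqref{avg} with $\sigma/2$ in place of $\sigma$.

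Put $D:=\|z^0-\bar z\|$, $b^k:=A(x^k-\bar x)$ and $q^k:=w^{k+1}-w^k$. It follows that $\|z^k-\bar z\|\le D$, that $r_k\le2D$ decreases to $0$, and that
\[
\sum_{k\ge1}\|b^k\|^2\le\kappa D^2,\qquad \sum_{k\ge i}\|q^k\|^2\le\kappa r_i^2 .
\]
Let $\tilde H_k:=H_k+2\ip{b^k}{w^k}$. Inequality \eqref{value} for consecutive iterates gives
\[
\tilde H_{k+1}-\tilde H_k\ge r_{k+1}^2+\ip{b^{k+1}+b^k}{q^k}-\tfrac14\|q^k\|^2 .
\]
With $z'=\bar z$, \eqref{value} gives $\limsup_k\tilde H_k\le H(\bar z)$. With $z=\bar z$, it gives $H(\bar z)-\tilde H_i\le(1+\sqrt\kappa)Dr_i+\frac14r_i^2$. Summing the last display over $k\ge i$ and using the Cauchy--Schwarz inequality, we get
\[
S_{i-1}\le r_i^2+(1+\sqrt\kappa)Dr_i+\tfrac14r_i^2+2\kappa Dr_i+\tfrac\kappa4r_i^2\le7\kappa Dr_i .
\]
Thus $S_{i-1}^2\le(7\kappa D)^2(S_{i-1}-S_i)$, so $1/S_i-1/S_{i-1}\ge(7\kappa D)^{-2}$ as long as $S_i>0$. Therefore $kr_{2k}^2\le S_k\le(7\kappa D)^2/k$.
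\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Illustrative examples}

The first example shows that Theorem~\ref{thm:main} describes the possible residual sequences exactly. The second shows that its hypothesis cannot be weakened to that of Proposition~\ref{prop:qg}. The third concerns the penalty threshold.

Given a nonnegative, nonincreasing, summable sequence $(a_k)_{k\ge1}$, put
\begin{equation}\label{psi}
t_k:=\sum_{j>k}a_j,\qquad \psi(s):=\sum_{j\ge1}a_j(|s|-a_j)_+ .
\end{equation}
The function $\psi$ is convex and nonnegative, and $\psi(s)=o(|s|)$ as $s\to0$. At $s=a_k$, the $j$th term has the subgradient $a_j$ if $j>k$ and the subgradient $0$ if $j\le k$. Hence $t_k\in\partial\psi(a_k)$.

\begin{example}\label{ex:all}
Let $(a_k)$ be any such sequence. Take $n=2$, $m=1$, $A=[1,0]$, $g=\delta_{\{0\}}$ and
\[
f(x)=\tfrac12x_2^2-\tfrac18x_1^2,\qquad
\cC=\Big\{x\ \Big|\ x_2\ge\big(9t_0^2+\tfrac14x_1^2+2\psi(x_1)\big)^{1/2}\Big\}.
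\]
The function $\psi$ is a supremum of affine functions $us-c$ with $|u|\le t_0$ and $0\le c\le t_0^2$. So the square root is a supremum of convex functions of the form $\big((x_1/2+2u)^2+9t_0^2-4u^2-2c\big)^{1/2}$, and $\cC$ is closed and convex. Moreover,
\[
\min_{x_2}\phi(x_1,x_2)=\tfrac92t_0^2+\psi(x_1).
\]
Thus $\bar x=(0,3t_0)$ solves the problem, and $\Lambda^*=-\partial\psi(0)=\{0\}$. The hypotheses of Proposition~\ref{prop:xyl} hold, since $\nabla^2f$ is positive definite on $\ker A$. Explicitly, Assumption~\ref{ass} holds with $\beta_0=3/8$, $\sigma=1/8$ and every $\varepsilon$.

Take $\beta=1$, so that $\kappa=8$, and start from $(y^0,\lambda^0)=(0,-t_0)$. If $\lambda^{k-1}=-t_{k-1}$, then $x_1^k$ minimizes $\psi(s)-t_{k-1}s+\frac12s^2$. Since $t_{k-1}-a_k\in\partial\psi(a_k)$, we get $x_1^k=a_k$ and $\lambda^k=-t_k$. Therefore
\[
r_k=a_k\quad(k\ge1),\qquad d_k=t_k\quad(k\ge0).
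\]
Together with Theorem~\ref{thm:main}, this shows that \emph{a nonnegative sequence is the residual sequence of a local ADMM sequence under Assumption~\ref{ass} if and only if it is nonincreasing and summable}. The choice $a_1=\dots=a_k=1/k$, followed by zeros, gives $r_k=d_0/k$, so the leading constant $1$ in Proposition~\ref{prop:rate} is optimal. The choice $a_k=k^{-1/(1-\gamma)}$ satisfies \eqref{eb} and attains both rates in Proposition~\ref{prop:eb}(i).
\end{example}

\begin{example}\label{ex:inf}
We construct a convex problem that satisfies the hypotheses of Proposition~\ref{prop:qg} for every $\beta_0>0$, and an ADMM trajectory of infinite length that converges to $(\bar x,A\bar x,\bar\lambda)$.

\emph{Step 1: a saddle function.} Let $R_j:=10^{-2^j}$ and $\vartheta_j:=jR_j$, so that $R_{j+1}=R_j^2$ and $\vartheta_j\downarrow0$. Let $\pi_j$ be the projection onto $[-R_j,R_j]$, and define
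\[
K_j(u,s):=us-\pi_j(u)\pi_j(s)+R_j(|u|-R_j)_+-R_j(|s|-R_j)_+,\qquad K:=\sum_{j\ge2}(\vartheta_{j-1}-\vartheta_j)K_j .
\]
The successive slopes of $K_j-us$ are $-R_j,-\pi_j(s),R_j$ in the variable $u$, and $R_j,-\pi_j(u),-R_j$ in the variable $s$. So $K$ is finite, convex in $u$ and concave in $s$, and $K(0,s)\le0\le K(u,0)$. Hence $G:=\partial_uK\times\partial_s(-K)$ is maximal monotone and $0\in G(0)$. Since $K_i$ vanishes on $[-R_i,R_i]^2$,
\begin{equation}\label{G}
G(u,s)\subseteq\vartheta_j\,\mathbb B\big((s,-u),2R_j^2\big)\qquad\text{if }\|(u,s)\|<R_j .
\end{equation}
The zero set of $G$ is convex and, by \eqref{G}, misses each annulus $2R_j^2<\|\zeta\|<R_j$. It is therefore $\{0\}$.

\emph{Step 2: its proximal orbit.} Take $\|\zeta^0\|=4R_1$, and define $\zeta^k=(u_k,s_k)$ by $\zeta^{k-1}-\zeta^k\in G(\zeta^k)$. Put $\Delta_k:=\|\zeta^k-\zeta^{k-1}\|$. By the standard theory of the proximal point method \cite{Rock76}, $\zeta^k\to0$, the sequence $(\Delta_k)$ is nonincreasing, and $\|\zeta^k\|^2+\Delta_k^2\le\|\zeta^{k-1}\|^2$. Let
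\[
I_j:=\{k\mid4R_{j+1}\le\|\zeta^k\|<4R_j\},\qquad J_j:=\{k\mid R_j/2\le\|\zeta^k\|<R_j\}\subseteq I_j .
\]
If $\|\zeta^k\|<R_j$, then \eqref{G} gives
\[
\|\zeta^{k-1}\|\le(1+\vartheta_j^2)^{1/2}\|\zeta^k\|+2\vartheta_jR_j^2\le\|\zeta^k\|+3\vartheta_j^2R_j,\qquad
\Delta_k\ge\vartheta_j(\|\zeta^k\|-2R_j^2).
\]
Hence $|J_j|\ge1/(6\vartheta_j^2)-1\ge1/(12\vartheta_j^2)$, and $\Delta_k\ge\vartheta_jR_j/4$ on $J_j$. Consequently, the sets $I_j$ partition $\{1,2,\dots\}$, and
\[
\sum_k\Delta_k\ge\sum_j\frac1{48j}=\infty,\qquad \sum_{k\in J_j}\|\zeta^k\|^2\ge\frac1{48j^2}.
\]
For $k\in I_j$ we have $\Delta_k\ge\vartheta_j\|\zeta^k\|/16$. If $\|\zeta^k\|<R_j$, this follows from the lower bound on $\Delta_k$ above. Otherwise $k$ precedes $J_j$, and it follows from the monotonicity of $(\Delta_k)$. The sum of $\Delta_k^2$ over all indices of $I_j$ but the first is at most $16R_j^2$. Therefore $\sum_{k\in I_j}\|\zeta^k\|^2\le16R_j^2+4096/j^2$. Writing $\asymp$ for equality up to absolute constant factors, we conclude that $\sum_{k\in I_j}\|\zeta^k\|^2\asymp j^{-2}$.

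\emph{Step 3: adding quadratic growth.} The function $\omega(b):=b\sqrt{\log\log(1/b)}$ is increasing on $(0,16R_1^2]$ and satisfies $\omega(b^2)\le\omega(b)/2$ there. Put $a_k:=\omega(\|\zeta^k\|^2)$. For $k\in I_j$ we have $a_k\asymp\sqrt j\,\|\zeta^k\|^2$, so $\sum_{k\in I_j}a_k\asymp j^{-3/2}$. Thus $(a_k)$ is nonincreasing and summable, and we define $t_k$ and $\psi$ by \eqref{psi}. If $k\in I_j$ and $i\in I_l$ with $l\ge j+2$, then $\|\zeta^i\|\le\|\zeta^k\|^2$, so $a_i\le a_k/2$. Hence, for an absolute constant $c>0$,
\begin{equation}\label{dom}
\psi(a_k)\ge\frac{a_k}2\sum_{l\ge j+2}\sum_{i\in I_l}a_i\ge c\|\zeta^k\|^2 .
\end{equation}

Let $g_0(y_1,y_2):=\sup_s\{K(y_1,s)+y_2s\}$. This function is closed, convex and nonnegative, and $g_0(0)=0$. Take $\cC=\R$, $f=0$, $A=[1,0,0]^\top$ and
\[
g(y):=\max\{cy_1^2,\ g_0(y_1,y_2)+\psi(y_3)\}.
\]
The problem is convex. For $(\bar x,\bar\lambda)=(0,0)$ and every $\beta_0>0$ we have $l_{\beta_0}(x,0)\ge\frac{c\beta_0}{2c+\beta_0}x^2$, which is \eqref{qg}. For $k\ge1$ define
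\[
y^k:=(u_k,\ s_{k-1}-s_k,\ a_k),\qquad \lambda^k:=(u_{k-1}-u_k,\ s_k,\ t_k),\qquad x^{k+1}:=2u_k-u_{k-1}.
\]
The supremum defining $g_0(y_1^k,y_2^k)$ is attained at $s_k$, and $\lambda_1^k\in\partial_uK(u_k,s_k)$. So $\lambda^k$ is a subgradient at $y^k$ of the second function in the maximum. By \eqref{dom}, that function is active at $y^k$, and hence $\lambda^k\in\partial g(y^k)$. We also have
\[
x^{k+1}=y_1^k-\lambda_1^k,\qquad y^{k+1}+\lambda^{k+1}=(u_k,s_k,t_k)=Ax^{k+1}+\lambda^k .
\]
So this sequence is generated by \eqref{admm} with $\beta=1$. It converges to the origin, so its late tails are local ADMM sequences for any $\beta_0<1/2$. But $r_{k+1}\ge\Delta_k$, so every tail has infinite length.
\end{example}

\begin{example}
Let $\cC=\R$, $f(x)=-\frac12x^2$, $A=[1]$ and $g=\delta_{\{0\}}$. Assumption~\ref{ass} holds at $(0,0)$ for every $\beta_0>1$. For $\beta>1$ and $y^0=0$, the scheme gives $\lambda^{k+1}=-\lambda^k/(\beta-1)$, which cycles when $\beta=2$. So the factor $2$ in the condition $\beta>2\beta_0$ cannot be lowered.
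\end{example}

\subsection{Verification of the error bound for two classes of problems}\label{sec:verify}

Part (i) below covers polyhedral $\cC$, which is the case treated in \cite[Proposition~12]{XYL}, and also the ball constraints of dictionary learning. Its proof follows the classical derivation of error bounds in nonlinear programming \cite{HagerGowda}.

\begin{proposition}
Let Assumption~\ref{ass} hold and let $\beta>2\beta_0$.
\begin{enumerate}
\item[(i)] Suppose that $f$ has a Lipschitz gradient near $\bar x$, that $g$ is polyhedral, and that $\cC=\{x\mid c_i(x)\le0,\ i=1,\dots,p\}$ with convex $C^2$ functions $c_i$. Suppose also that some $\hat x\in\cC$ satisfies all nonaffine constraints strictly. Then \eqref{eb} holds on $\cB$ with $\gamma=1$ and some $\tau>0$.
\item[(ii)] If $f$, $g$ and $\cC$ are semialgebraic, then \eqref{eb} holds on $\cB$ for some $\gamma\in(0,1]$ and $\tau>0$.
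\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $z\in\cB$, write $x,y,\lambda,w$ for $x(z),y(z),\lambda(z),w(z)$, and put $d:=\dist(z,\cZ^*)$. Since $\cB$ is bounded, it suffices to treat small $\|w\|$. Then $x$ is near $\bar x$ by \eqref{primal}, and $y=Ax-w$ is near $A\bar x$. Hence $\lambda\in\partial g(y)\subseteq\partial g(A\bar x)$, and every constraint active at $x$ belongs to the set $I$ of constraints active at $\bar x$.

By \eqref{fermat} and the Slater condition, there are $\nu_i\ge0$, vanishing unless $c_i(x)=0$, such that
\[
\nabla f(x)+A^\top(\lambda+\beta w)+\sum_{i\in I}\nu_i\nabla c_i(x)=0 .
\]
For active $i$, convexity gives $\ip{\nabla c_i(x)}{x-\hat x}\ge-c_i(\hat x)\ge0$. Taking the inner product of the last equation with $x-\hat x$ therefore bounds the $\nu_i$ of the nonaffine constraints, uniformly in $z$. It follows that
\[
\Big\|\nabla f(\bar x)+A^\top\lambda+\sum_{i\in I}\nu_i\nabla c_i(\bar x)\Big\|=O(\|x-\bar x\|+\|w\|).
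\]
Hoffman's error bound \cite{Hoffman}, applied to this linear system on the polyhedron $\partial g(A\bar x)\times\R_+^I$, gives $\dist(\lambda,\Lambda^*)=O(\|x-\bar x\|+\|w\|)$. The same bound holds for $\|y-A\bar x\|$, and hence for $d$. By \eqref{primal}, $d=O(\sqrt{d\|w\|}+\|w\|)$, and so $d=O(\|w\|)$.

(ii) By Lemma~\ref{lem:T}, the functions $\dist(\cdot,\cZ^*)$ and $\|w(\cdot)\|$ are continuous on the compact set $\cB$ and have the same zeros there. Both are semialgebraic, so \eqref{eb} is the {\L}ojasiewicz inequality for this pair \cite[Corollary~2.6.7]{BCR}.
\end{proof}

\section{Conclusion}

Under strong variational sufficiency, local ADMM trajectories have finite length for arbitrary closed convex $g$ and $\cC$, and their residual sequences are exactly the nonincreasing summable ones. The inequality behind this result also gives an asymptotically optimal $1/k$ bound and optimal rates under error bounds. Convexity with quadratic growth is enough for the order $1/k$, but not for finite length. The results are local. We do not know the best dependence of the length bound on $m$ and $\kappa$, or whether finite length persists when the subproblems are solved inexactly.

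\end{document}
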